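# Sharp thresholds for the sufficiency of principal components in pathway-based factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast Bayesian factor analyses of gene expression compute a few principal components first and bring in gene-set annotations afterwards. We determine when the first step loses information. Consider the Gaussian factor model with $n$ samples, $p\ge n$ genes and factors of strength at least $\theta$. The leading principal components and the residual variance are asymptotically sufficient, in Le Cam's sense, if and only if $\theta\gg n^{1/2}+p^{1/2}n^{-1/4}$. The sample size may stay fixed. For $1\ll n\ll p$ we find the exact limiting deficiency and show that no further summary of $o(np)$ bits reduces it. Above the threshold, when $n\ll p$, rescaled principal components have the law of a Gaussian regression up to a vanishing error in total variation. This gives simultaneous inference on any number of genes and pathways. Recovering the exact posterior under every prior is a stronger requirement, and is possible if and only if $\theta\gg p/\sqrt n$.

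## 1 Introduction

A transcriptomic study often measures thousands of genes on a few dozen subjects. Factor models describe the co-expression in such data through a small number of latent variables. Curated gene sets can then be used to stabilize and interpret the loadings (Mao et al., 2019).

Mauri et al. (2026) propose a fast Bayesian method of this kind, BASIL. Following Chattopadhyay, Zhang and Dunson (2024), it estimates the factors by principal component analysis (PCA) and treats them as covariates in a regression. The gene sets enter only through the prior of that regression. Given the number of factors, everything BASIL reports is therefore computed from a summary formed before the pathways are consulted.

The approach rests on the expectation that this summary loses nothing when there are many genes. Existing guarantees are narrower. Mauri et al. (2026) show that a superfluous prior variance is estimated to be near zero. Chattopadhyay et al. (2024), who allow unequal noise variances, prove contraction and entrywise coverage for a conjugate prior. Both require $n\to\infty$ and factor strength of order $p$.

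Much is known about the principal components themselves. They determine the maximum likelihood estimator (Tipping and Bishop, 1999). Their angles with the truth and their low-dimensional marginals have been studied by Bai (2003), Paul (2007), Jung and Marron (2009), Wang and Fan (2017) and Bernstein et al. (2026). Bloemendal et al. (2016) show that the eigenvectors outside the leading group can carry information about weak spikes. Bresler and Harbuzova (2025) construct total variation reductions between sparse spiked covariance and spiked Wigner models. To our knowledge, none of this work determines when the principal components can replace the data for every prior and every inferential goal.

We answer this question for the model underlying BASIL. We obtain a necessary and sufficient condition on the factor strength at every aspect ratio, and the exact loss of information when $1\ll n\ll p$. For $n\ll p$ we also identify the regression model to which the factor model reduces. Finally, we show that making optimal decisions and reproducing the exact posterior have different thresholds.

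## 2 Sufficiency of pre-estimated factors

### 2.1 Setup

The $n\times p$ expression matrix follows the model

$$
Y=M\Lambda^\top+\sigma E, \tag{1}
$$

where $M\in\mathbb R^{n\times k}$ and $E\in\mathbb R^{n\times p}$ have independent standard normal entries. The unknown parameter is $\vartheta=(\Lambda,\sigma)$. We write $n'=n-k$ and $p'=p-k$.

Let $d_1\ge d_2\ge\cdots$ be the singular values of $Y$. Let $D=\operatorname{diag}(d_1,\dots,d_k)$, and let $V\in\mathbb R^{p\times k}$ hold the leading right singular vectors. Pre-estimation of the factors retains

$$
T=(VD^2V^\top,\hat\sigma^2),\qquad \hat\sigma^2=\frac1{n'p'}\sum_{j>k}d_j^2 .
$$

Write $\mathcal L_\vartheta$ for a law under $\vartheta$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The *deficiency* of $T$ on a parameter set $\mathcal P$ is

$$
\delta(T;\mathcal P)=\inf_{\mathsf K}\ \sup_{\vartheta\in\mathcal P}\ \mathrm{TV}\{\mathsf K\mathcal L_\vartheta(T),\mathcal L_\vartheta(Y)\},
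$$

where $\mathsf K$ ranges over Markov kernels that simulate a data matrix from $T$. It is the largest increase in risk caused by discarding the rest of the data, over decision problems with loss in $[0,1]$ (Le Cam, 1964; Torgersen, 1991). We call $T$ *asymptotically sufficient* if its deficiency tends to zero.

### 2.2 A surrogate regression

Suppose the column space of $M$ were known, and let $U_0$ be a uniformly random orthonormal basis of it. Regressing each gene on $U_0$ gives coefficients $Z=Y^\top U_0$ and a residual mean square $s^2$ satisfying

$$
Z=\Lambda\Omega+\sigma W,\qquad s^2\sim\sigma^2\chi^2_{n'p}/(n'p). \tag{2}
$$

Here $W\in\mathbb R^{p\times k}$ is standard Gaussian. The $k\times k$ matrix $\Omega$ is the square root of a Wishart $W_k(n,I)$ matrix, multiplied on the right by an independent uniform orthogonal matrix. The variables $\Omega$, $W$ and $s^2$ are independent, and $\Omega$ is unobserved.

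Model (2) is at least as informative as (1). Draw a uniform orthogonal matrix $(U_0,U_1)$, and an $n'\times p$ matrix $E_1$ uniformly subject to $\|E_1\|_F^2=n'ps^2$. Then $U_0Z^\top+U_1E_1$ has exactly the law of $Y$.

In the other direction, regression on the estimated factors gives $VD$, which overfits the noise. We correct it by setting

$$
\hat Z=V\operatorname{diag}(\hat d_1,\dots,\hat d_k)\,O,\qquad
\hat d_h=d_h\Big(1-\frac{n'\hat\sigma^2}{d_h^2-p'\hat\sigma^2}\Big)_+, \tag{3}
$$

where $O$ is an independent uniform orthogonal matrix. Up to scale, the denominator is the noise-reduced eigenvalue of Yata and Aoshima (2012).

### 2.3 Theoretical support

We use two conditions.

**Assumption 1.** The data follow (1) with $k$ fixed and known, $p\to\infty$, and $n=n_p>k$.

No relation between $n$ and $p$ is imposed, and $n$ may be constant.

**Assumption 2.** The parameter lies in $\mathcal P=\{(\Lambda,\sigma):\Lambda^\top\Lambda\succeq\theta\sigma^2I_k\}$, where $\theta=\theta_p\ge1$.

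This only bounds the weakest factor from below. The strengths may be tied or of different orders, and the loadings may be sparse or dense. The case $\theta\asymp p$ is the one considered by Mauri et al. (2026). For a $p\times q$ gene-set matrix $C$ of rank $q$, let $\mathcal P_C\subset\mathcal P$ be the submodel $\Lambda=C\Gamma$, in which known pathways explain all of the signal.

With $\Phi$ the standard normal distribution function, define

$$
\epsilon=\frac{\min(n,p)}{\sqrt n\,\theta}+\frac{p}{\sqrt n\,\theta^2},\qquad
\zeta=\frac{p}{\sqrt n\,\theta},\qquad
\psi(x)=2\Phi\big(x\sqrt{k/8}\big)-1 .
$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) $\delta(T;\mathcal P)\to0$ if and only if $\epsilon\to0$.*

*(b) If $n\to\infty$ and $p/n\to\infty$, then*

$$
\delta(T;\mathcal P)=\psi(\epsilon)+o(1).
$$

*The same formula holds for $\delta(T;\mathcal P_C)$, for any gene-set matrices with $q/n\to\infty$.*

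*(c) If $n\to\infty$ and $p/n\to\infty$, and $T'$ is any statistic taking at most $\exp\{o(np)\}$ values, then $\delta\{(T,T');\mathcal P\}=\psi(\epsilon)+o(1)$.*

For $p\ge n$, the condition in (a) reads $\theta\gg n^{1/2}+p^{1/2}n^{-1/4}$. It compares two effects. Estimating the factors lowers the signal-to-noise ratio of the regression by the fraction $\theta^{-1}+p/(n\theta^2)$. The randomness of $M^\top M$ already moves that ratio by a fraction of order $n^{-1/2}$. Nothing is lost exactly when the first effect is negligible beside the second.

Part (b) shows that the loss persists when the pathways are known and complete. Part (c) shows that it is not peculiar to PCA. A learned representation with $o(n)$ bits per gene cannot reduce it, whatever the computational effort.

The next result identifies the information that $T$ retains.

**Theorem 2.** *Under Assumptions 1 and 2, let $p/n\to\infty$. If $n\to\infty$ or $\epsilon\to0$, then*

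$$
\sup_{\vartheta\in\mathcal P}\mathrm{TV}\{\mathcal L_\vartheta(\hat Z,\hat\sigma^2),\mathcal L_\vartheta(Z,s^2)\}=\psi(\epsilon)+o(1).
$$

*In particular, models (1) and (2) are asymptotically equivalent when $\epsilon\to0$.*

Theorem 2 concerns the joint law of all $pk$ coefficients. When $\epsilon\to0$, there is a coupling under which $\hat Z=\Lambda\Omega+\sigma W$ holds exactly with probability tending to one.

A Bayesian may also want the posterior for the data actually observed. For a prior $\Pi$ on $\mathcal P$, let $\hat\Pi$ be the posterior of model (2) evaluated at $(\hat Z,\hat\sigma^2)$. Let $\mathbb E_\Pi$ denote expectation when $\vartheta\sim\Pi$ and $Y$ follows (1).

**Theorem 3.** *Under Assumptions 1 and 2,*

$$
\sup_\Pi\ \mathbb E_\Pi\,\mathrm{TV}\{\Pi(\cdot\mid Y),\Pi(\cdot\mid T)\}\to0
\quad\text{if and only if}\quad\zeta\to0 .
$$

*If $\zeta\to0$ and $p/n\to\infty$, the convergence also holds with $\hat\Pi$ in place of $\Pi(\cdot\mid T)$. If $\zeta\not\to0$, it fails for every approximation to the posterior that uses the data only through $T$.*

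The two thresholds can differ because a kernel in the definition of $\delta$ need not return data with the same principal components. This is related to the distinction between deficiency and insufficiency drawn by Le Cam (1974).

For example, take $\theta\asymp p$ with $n$ fixed. Then $\epsilon\to0$, so adding genes makes pre-estimation lossless for every decision problem with bounded loss. However, $\zeta\asymp n^{-1/2}$, so adding genes does not recover the exact posterior under every prior.

## 3 Application to pathway-informed inference

Following Mauri et al. (2026), write $\Lambda=C\Gamma+\Psi$ with $C^\top\Psi=0$. Put $\hat\Gamma=(C^\top C)^{-1}C^\top\hat Z$, and denote rows by $\gamma_l$ and $\hat\gamma_l$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $p/n\to\infty$ and $\epsilon\to0$. The following statements are uniform in $C$, $\Pi$ and $\vartheta$.*

*(a) For any loss in $[0,1]$, a Bayes rule computed from $\hat\Pi$ has Bayes risk within $o(1)$ of the optimum based on $Y$.*

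*(b) Any confidence set valid in model (2) keeps its coverage up to $o(1)$. Credible sets of $\hat\Pi$ have their nominal coverage on average over $\Pi$, up to $o(1)$.*

*(c) Consider the statistics*

$$
\frac{\|\hat\gamma_l\|^2}{k\,\hat\sigma^2\,[(C^\top C)^{-1}]_{ll}}
$$

*for all pathways with $\gamma_l=0$. Their joint law is within $o(1)$, in total variation, of a known law with $F_{k,n'p}$ marginals.*

*Proof.* Theorem 2 changes every probability, and every risk with loss in $[0,1]$, by at most $o(1)$. This gives (b). It gives (a) because the Bayes risk in (2) is no larger than in (1). For (c), note that $(C^\top C)^{-1}C^\top Z=\Gamma\Omega+\sigma(C^\top C)^{-1}C^\top W$, and the null rows do not involve $\Omega$. ∎

Part (c) permits asymptotic familywise error control over any number of overlapping pathways with $n$ fixed.

Posterior computation also simplifies. In the BASIL prior, each coordinate $\lambda\in\mathbb R^k$ of the loadings, in an orthonormal basis adapted to $C$, is $N_k(0,\tau^2\sigma^2I)$ with $\tau\in\{\tau_\Gamma,\tau_\Psi\}$. If $z$ is the matching coordinate of $\hat Z$, then under $\hat\Pi$

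$$
\lambda\mid\Omega,\sigma^2\sim N_k\big\{(\Omega\Omega^\top+\tau^{-2}I)^{-1}\Omega z,\ \sigma^2(\Omega\Omega^\top+\tau^{-2}I)^{-1}\big\}.
$$

The remaining unknown $(\Omega,\sigma^2)$ has a dimension that depends only on $k$. The results above apply whenever this prior gives $\mathcal P$ mass tending to one. The BASIL update for the loadings is obtained by fixing $\Omega=\sqrt nI$ and using $VD$ for $\hat Z$. Keeping $\Omega$ random gives the calibration in Corollary 1(b) with no variance inflation.

Table 1 compares the thresholds at the dimensions of the whole-blood data analyzed by Mauri et al. (2026). Constants are omitted, so the values indicate scale only.

**Table 1.** Factor strength required when $n\ll p$.

| Property | Scale of $\theta$ | At $n=36$, $p=5892$ |
|---|---|---|
| Leading eigenvalues separate from the noise (known) | $(p/n)^{1/2}$ | 13 |
| $T$ is sufficient (Theorem 1) | $n^{1/2}+p^{1/2}n^{-1/4}$ | 37 |
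| $T$ determines the posterior (Theorem 3) | $p\,n^{-1/2}$ | 982 |

## 4 Discussion

We have characterized when principal components can be computed before the biological prior is chosen at no statistical cost. For $n\ll p$, the required strength is far below the order $p$ assumed in the theory of BASIL. Above it, procedures designed for the regression (2) can be applied after one singular value decomposition.

The results are asymptotic. They use Gaussian data, a common noise variance and a fixed number of factors. The exact deficiency is obtained only for $1\ll n\ll p$, while the threshold holds at every aspect ratio. Deficiency is a worst case over decision problems, and our lower bounds use the problem of finding a subspace close to the loadings. A particular task, such as estimating one covariance, may be lossless under weaker conditions. Gene-specific variances and growing $k$ are natural next questions.

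# Supplementary Material

## S.1 Proofs of theoretical results

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A *frame* is a matrix with $k$ orthonormal columns. Let $V_\perp$ hold the last $p'$ eigenvectors of $S=Y^\top Y$, and let $D_\perp^2$ be the diagonal matrix of their eigenvalues, zeros included. We often use the bound $\|GG^\top-bI\|=O_P(\sqrt{ab}+a)$ for an $a\times b$ standard Gaussian matrix $G$ (Vershynin, 2012, Corollary 5.35).

All claims concern limits. We may therefore pass to subsequences, and handle suprema by taking an arbitrary sequence of parameters. Two regimes are used.

- **Wide regime:** $p/n\to\infty$, and either $n\to\infty$ with $\epsilon$ bounded, or $n$ is constant with $\epsilon\to0$.
- **Narrow regime:** $p/n$ and $\zeta$ are bounded.

Put $\kappa=\sqrt{p/n}/\theta$, so that $\sqrt{np}=\kappa n\theta$. In the wide regime,

$$
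\kappa\to0,\qquad\theta\to\infty,\qquad\sqrt n(\theta^{-1}+\kappa^2)=\epsilon=O(1). \tag{S.1}
$$

By equivariance, take $\sigma=1$ and $\Lambda=F\Theta^{1/2}$, where $F$ is a frame and $\Theta\succeq\theta I$ is diagonal. Put $R=V_\perp^\top F$. Choose coordinates in which $F=(I_k,0)^\top$. After a rotation of the samples, which leaves $S$ unchanged,

$$
Y=\begin{pmatrix}A&B\\0&N\end{pmatrix},\qquad A=\mathcal A^{1/2}(I+\Theta)^{1/2}. \tag{S.2}
$$

Here $\mathcal A\sim W_k(n,I)$, the matrices $B\in\mathbb R^{k\times p'}$ and $N\in\mathbb R^{n'\times p'}$ are standard Gaussian, and all three are independent.

### Proof of the main results

We first reduce Theorem 2 to a problem of fixed dimension. The invariance we use appears in the analysis of sample eigenvectors by Paul (2007).

Split a $p\times k$ matrix $z$ into its first $k$ rows $z_1$ and the remaining rows $z_2$. When $z_1$ is invertible, define

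$$
a=\Theta^{-1/2}z_1z_1^\top\Theta^{-1/2},\qquad Q=a^{-1/2}\Theta^{-1/2}z_1,\qquad b=Qz_2^\top z_2Q^\top,
$$

$$
\iota(z,v)=\Big(\frac{a-nI}{\sqrt n},\ \frac{b-p'I}{\sqrt p},\ \sqrt{np}\,(v-1)\Big).
$$

The matrix $Q$ is orthogonal. The pair $(a,b)$ is a maximal invariant under the maps $z\mapsto\operatorname{diag}(I_k,O_1)zO_2$ with $O_1,O_2$ orthogonal. If $P_z$ projects onto the columns of $z$, the Woodbury identity gives

$$
F^\top(I-P_z)F=\{I+z_1(z_2^\top z_2)^{-1}z_1^\top\}^{-1}. \tag{S.3}
$$

This identity holds for any number of columns, provided $z_2^\top z_2$ is invertible.

Let $\mathcal B=BB^\top$, $r=\|N\|_F^2/(n'p')$ and

$$
\xi=\Big(\frac{\mathcal A-nI}{\sqrt n},\ \frac{\mathcal B-p'I}{\sqrt p},\ \sqrt{np}\,(r-1)\Big).
$$

By Stirling's formula and Scheffé's lemma, $\xi$ converges in total variation to a limit $\xi_\infty$ with three independent components. If $n\to\infty$, the first is a symmetric Gaussian matrix with variance 2 on the diagonal and 1 off it. If $n$ is constant, it has a fixed density on the convex set where $\mathcal A\succ0$.

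**Proposition 1.** *In the wide regime, suppose that $\Delta=\sqrt n\{\Theta^{-1}+(p/n)\Theta^{-2}\}$ converges to $\Delta_\infty$. Then, in total variation,*

$$
\iota(\hat Z,\hat\sigma^2)\to\xi_\infty-(\Delta_\infty,0,0),\qquad\iota(Z,s^2)\to\xi_\infty .
$$

*Moreover, $\|R\|_F^2=O_P\{p/(n\theta)\}$. If $\Theta=\theta I$ and $\alpha_1\ge\dots\ge\alpha_k$ are the eigenvalues of $\mathcal A$, then for $h\le k<j\le n$,*

$$
d_h^2=p+\theta\alpha_h+O_P\{(\epsilon+\kappa)\sqrt n\,\theta\},\qquad d_j^2=p+O_P(\sqrt{np}), \tag{S.4}
$$

*uniformly in $j$, and $\det(F^\top V)^2=\{1+o_P(1)\}\prod_{h\le k}(1-p/d_h^2)$.*

*Proof of Proposition 1.* Write $B=\mathcal B^{1/2}O_B^\top$ and $N=\sqrt rN_0$. The pair $(O_B,N_0)$ is independent of $\xi$. Given this pair, $\iota(\hat Z,\hat\sigma^2)$ is a function of $\xi$.

Fix a compact subset of the interior of the support of $\xi_\infty$. We show that this function extends holomorphically to a small fixed complex neighbourhood of the set, where it equals $\xi-(\Delta,0,0)+o_P(1)$ uniformly. Cauchy's estimates then give convergence of first derivatives, and Proposition 2 gives the first claim.

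Below, transposes are not conjugated and square roots are principal. The symbols $O$ and $o$ denote bounds in probability that are uniform on the neighbourhood.

1. *Blocks.* We have

$$
YY^\top-p'rI=\begin{pmatrix}H&g^\top\\g&\mathcal N\end{pmatrix},
$$

with $H=AA^\top+\mathcal B-p'rI$, $g=NB^\top$ and $\mathcal N=NN^\top-p'rI$. Note that $\operatorname{tr}\mathcal N=0$ and $\|g\|+\|\mathcal N\|=O(\sqrt{np})$. Since $\mathcal B-p'rI=O(\sqrt p)=o(n\theta)$,

$$
H^{-1}=\mathcal A^{-1/2}(I+\Theta)^{-1}\mathcal A^{-1/2}+o\{(n\theta)^{-1}\}=O\{(n\theta)^{-1}\}. \tag{S.5}
$$

We also have

$$
g^\top g=n'p'I+O(p\sqrt n),\qquad g^\top\mathcal Ng=O\{p(n^2+n\sqrt p)\}. \tag{S.6}
$$

To check (S.6), let $N$ be the Gaussian matrix and put $G=NO_B$. Then $NN^\top-GG^\top$ is $W_{n'}(p'-k,I)$ and is independent of $G$. Hence $G^\top G=n'I+O(\sqrt n)$ and $G^\top(NN^\top-p'I)G=O(n^2+n\sqrt p)$. Rescaling $N$ by $1+O\{(np)^{-1/2}\}$ preserves both bounds, and $g=G\mathcal B^{1/2}$.

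2. *Leading eigenspace.* The map $X\mapsto(g+\mathcal NX-Xg^\top X)H^{-1}$ has norm and Lipschitz constant $O(\kappa)$ on the unit ball. Its fixed point is a uniform limit of holomorphic iterates, and satisfies

$$
X=gH^{-1}+\mathcal NgH^{-2}+O(\kappa^3).
$$

By (S.6), both $g^\top X-n'p'H^{-1}$ and $X^\top\mathcal NX$ are

$$
O\{\sqrt p\,\kappa+(n+\sqrt p)\kappa^2+\sqrt{np}\,\kappa^3\}=o(\sqrt p), \tag{S.7}
$$

where the last equality uses (S.1) and $n=o(p)$.

Put $J=(I+X^\top X)^{-1/2}=I+O(\kappa^2)$ and $U=\binom IXJ$. The fixed point equation gives

$$
(YY^\top-p'rI)U=UL,\qquad L=J^{-1}(H+g^\top X)J .
$$

Since $g^\top X=O(n\theta\kappa^2)$, we have $L^{-1}=O\{(n\theta)^{-1}\}$. For real $\xi$ the matrix $H$ is positive definite. Weyl's inequality then shows that the last $n'$ eigenvalues of $YY^\top-p'rI$ are $O(\sqrt{np})=o(n\theta)$. Thus $U$ spans the leading eigenspace.

3. *Variance and correction.* Taking traces gives

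$$
\hat\sigma^2=r-\operatorname{tr}(g^\top X)/(n'p'),
$$

so $\sqrt{np}(\hat\sigma^2-r)=O(\kappa)$. Up to a rotation on the right, $\hat Z=Y^\top UK$, where

$$
K=I-n'\hat\sigma^2\{L+p'(r-\hat\sigma^2)I\}^{-1}=I-n'H^{-1}+o(p^{-1/2}).
$$

Indeed, the remainder is $O[\theta^{-1}\{\kappa^2+(np)^{-1/2}\}]$, and $\sqrt p\,\kappa^2/\theta=\sqrt n\,\kappa^3\to0$. Since $K\to I$, the positive part in (3) is inactive.

4. *Noise block.* Here $z_2=(B^\top+N^\top X)JK$. Using (S.7),

$$
\begin{aligned}
z_2^\top z_2&=K\{p'rI+J(\mathcal B-p'rI+g^\top X+X^\top g+X^\top\mathcal NX)J\}K\\
&=K\{\mathcal B+2n'p'H^{-1}+o(\sqrt p)\}K=\mathcal B+o(\sqrt p).
\end{aligned}
$$

In the last step the terms $2n'p'H^{-1}$ cancel. The additional error is $O(\sqrt p/\theta+p/\theta^2)$, and $p/\theta^2=O(\sqrt n)$.

5. *Signal block.* Here

$$
\Theta^{-1/2}z_1=(I+\Theta^{-1})^{1/2}\mathcal A^{1/2}JK=\mathcal A^{1/2}+o(\sqrt n).
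$$

Hence $Q=I+o(1)$, and $b-p'I=Q(z_2^\top z_2-p'I)Q^\top=\mathcal B-p'I+o(\sqrt p)$.

If $n$ is constant, then $a=\mathcal A+o(1)$ and $\Delta\to0$. If $n\to\infty$, then (S.1), (S.5) and (S.6) give

$$
n'H^{-1}=\Theta^{-1}+o(n^{-1/2}),\qquad X^\top X=(p/n)\Theta^{-2}+o(n^{-1/2}).
$$

Therefore

$$
a=\mathcal A+n\{\Theta^{-1}-2\Theta^{-1}-(p/n)\Theta^{-2}\}+o(\sqrt n)=\mathcal A-\sqrt n\,\Delta+o(\sqrt n).
$$

This proves the first claim.

In model (2), up to a rotation on the right, $\Theta^{-1/2}z_1=\mathcal A^{1/2}+\Theta^{-1/2}W_1$ and $z_2^\top z_2=\mathcal B$. Here $W_1$ is an independent $k\times k$ standard Gaussian matrix. Thus $a=\mathcal A+O(\sqrt{n/\theta})$ and $Q=I+o(1)$. The standardized $s^2$ has the same limit as the standardized $r$. Proposition 2 gives the second claim.

The bound on $R$ follows from (S.3) and the first claim. If $\Theta=\theta I$, then $L=\theta\mathcal A+O_P(n+\sqrt p+n\theta\kappa^2)$, which together with Step 2 gives (S.4). The determinant formula follows from (S.4) and $\det(F^\top V)^2=\det(A^\top J)^2/\det D^2$. ∎

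*Proof of Theorem 2.* Consider first the wide regime. Both laws are invariant under the compact group of maps $z\mapsto\operatorname{diag}(I_k,O_1)zO_2$, so both are uniform given the orbit. Their distance therefore equals the distance between the laws of $\iota$, up to an event of vanishing probability.

By Proposition 1, this distance tends to zero when $n$ is constant. When $n\to\infty$, it tends to

$$
2\Phi(\|\Delta_\infty\|_F/\sqrt8)-1 .
$$

We have $\|\Delta\|_F\le\sqrt k\,\epsilon$, with equality at $\Theta=\theta I$. This proves the formula when $\epsilon$ is bounded.

If $\epsilon\to\infty$, then $\mathcal P$ eventually contains the parameter set for the larger value of $\theta$ at which $\epsilon$ equals any given constant. The supremum therefore tends to one. ∎

*Proof of Theorem 1.* When $p/n\to\infty$, Theorem 2 and the exact kernel of Section 2.2 give all the upper bounds. When $p/n$ is bounded we have $\epsilon\asymp\zeta$, and sufficiency follows from Proposition 5.

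For the lower bounds we may increase $\theta$, since this shrinks the parameter set. We use the *uniform prior*, under which $\sigma=1$, $\Lambda=\sqrt\theta F$, and $F$ is a uniform frame in the column space $\mathcal C$ of $C$. Taking $C=I_p$ covers $\mathcal P$.

Let $Y'$ be the output of an arbitrary kernel. For any function $\ell$ of the data and $F$, the difference

$$
\Pr\{\ell(Y)\le t\}-\Pr\{\ell(Y')\le t\}
$$

is a lower bound on the total variation error of the kernel, averaged over the prior.

1. *The case $n\to\infty$, $q/n\to\infty$, $\epsilon\to e\in(0,\infty)$.* Let $P_C$ project onto $\mathcal C$, let $P_Y$ project onto the row space of $YP_C$, and set

$$
\ell(Y)=\|(I-P_Y)F\|_F^2,\qquad\mu=\frac{k(q-n)}{q+n\theta},\qquad\nu=\frac{\sqrt n\,\theta q}{(q+n\theta)^2}.
$$

For symmetric $\Xi=O_P(1)$ we have, uniformly in $f>0$,

$$
\operatorname{tr}\{I+f(I+\Xi/\sqrt n)\}^{-1}=\frac k{1+f}-\frac{f}{\sqrt n(1+f)^2}\{\operatorname{tr}\Xi+o_P(1)\}. \tag{S.8}
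$$

In coordinates of $\mathcal C$ adapted to $F$, write $YP_C=(Y_1,Y_2)$. By (S.3),

$$
\ell(Y)=\operatorname{tr}\{I+Y_1^\top(Y_2Y_2^\top)^{-1}Y_1\}^{-1}.
$$

The matrix $Y_1^\top(Y_2Y_2^\top)^{-1}Y_1$ has the law of $(1+\theta)\mathcal A^{1/2}\mathcal W^{-1}\mathcal A^{1/2}$, where $\mathcal W\sim W_k(q-n,I)$ is independent of $\mathcal A$ (Muirhead, 1982, Theorem 3.2.11). Applying (S.8) with $f=n(1+\theta)/(q-n)$ gives

$$
\{\ell(Y)-\mu\}/\nu\Rightarrow N(0,2k). \tag{S.9}
$$

Now consider $Y'$. Let $\mathcal V$ be the column space of $P_CV$, and put $\ell_0=\|(I-P_{\mathcal V})F\|_F^2$. The lower block of $\hat Z$ is invariant under left rotations, and its Gram matrix is $p\{I+O_P(p^{-1/2})\}$. Its part in $\mathcal C$ therefore has Gram matrix $q\{I+O_P(q^{-1/2})\}$. Proposition 1, (S.3) and (S.8) with $f=n\theta/q$ give

$$
\Big(\ell_0-\frac{kq}{q+n\theta}\Big)\Big/\nu\Rightarrow N(ke,2k). \tag{S.10}
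$$

Choose a projector $P^\circ$ of rank $n$, depending on $(T,Y')$, with range in $\mathcal C\cap\mathcal V^\perp$ and such that $P_{Y'}\preceq P_{\mathcal V}+P^\circ$. Then

$$
\ell(Y')\ge\ell_0-\|P^\circ F\|_F^2 .
$$

Rotations of $\mathcal C\cap\mathcal V^\perp$ fix $T$ and preserve the prior. They therefore preserve the conditional law of $F$ given $(T,Y')$. It follows that

$$
\|P^\circ F\|_F^2=\frac nq\,\ell_0\{1+O_P(n^{-1/2})\}=\frac{nk}{q+n\theta}+o_P(\nu), \tag{S.11}
$$

because $\sqrt n/(q+n\theta)=\nu(\theta^{-1}+n/q)$.

Thus $\{\ell(Y')-\mu\}/\nu$ is bounded below by a variable converging to $N(ke,2k)$. Comparing with (S.9) at $t=\mu+\nu ke/2$ gives the lower bound $\psi(e)$. The case $e=\infty$ follows by increasing $\theta$, and $e=0$ is trivial. This proves (b).

2. *An additional statistic.* Take $q=p$ in Step 1. Write $Y'$ as a function of $(T,T',\omega)$, where $\omega$ is an independent random seed. Only the conclusion of (S.11) needs a new proof.

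Let $P_b$ project onto the eigenvectors $k+1,\dots,n$ of $S$. Given $(T,\omega)$, it is a uniform projector of rank $n'$ in the orthogonal complement of $V$. For fixed $P^\circ$, the quantity $\|P^\circ P_b\|_F$ is a 1-Lipschitz function of a uniform rotation, with mean at most $n/\sqrt{p'}=o(\sqrt n)$.

Such a function exceeds its mean by $t$ with probability at most $\exp(-cp't^2)$ (Meckes, 2019, Theorem 5.17). A union bound over the values of $T'$ gives

$$
\operatorname{tr}(P^\circ P_b)=o_P(n). \tag{S.12}
$$

Put $\beta=\theta/(1+\theta)$. By Proposition 4, given $(Y,\omega)$, we may treat the columns of $V_\perp R$ as independent centred Gaussian vectors. By (S.4), the covariance of column $h$ is

$$
(\beta d_h^2)^{-1}(I-VV^\top+G_h),\qquad 0\preceq G_h\preceq O_P\{p/(n\theta)\}\,P_b,
$$

and $\beta d_h^2=p+n\theta+O_P(\sqrt n\theta)$. By (S.12), the conditional mean of $\|P^\circ F\|_F^2$ is

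$$
\sum_{h\le k}\frac{n+o_P(p/\theta)}{\beta d_h^2}=\frac{nk}{p+n\theta}+O_P(\nu n/p)+o_P(\nu\epsilon).
$$

Its conditional standard deviation is $O_P\{(\sqrt n\theta)^{-1}\}=O_P\{\nu(\kappa^2+n/p)\}$. Hence the conclusion of (S.11) still holds, which proves (c).

It remains to prove necessity in (a) when $n$ is constant or $p/n$ is bounded. In both cases we take $C=I_p$.

3. *Constant $n$.* If $\epsilon$ stays away from zero, then $\theta=O(\sqrt p)$. Increase $\theta$ to $c\sqrt p$ for a constant $c$. Write $YF=\sqrt{1+\theta}\,M_0$, where $M_0$ is standard Gaussian. Then

$$
(YY^\top-pI)/\sqrt p\Rightarrow cM_0M_0^\top+\mathcal G,
$$

where $\mathcal G$ is an independent matrix from the Gaussian orthogonal ensemble. Let $U_\infty$ hold the leading $k$ eigenvectors of the limit.

With $P^\circ$ as in Step 1, we have $\|P_{Y'}F\|_F^2\le\|V^\top F\|_F^2+O_P(1/p)$. Moreover,

$$
\frac p\theta\|P_YF\|_F^2\Rightarrow\|M_0\|_F^2,\qquad\frac p\theta\|V^\top F\|_F^2\Rightarrow\|U_\infty^\top M_0\|_F^2 .
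$$

The second limit is almost surely strictly smaller than the first, since equality would make the column space of $M_0$ invariant under $\mathcal G$. Some threshold therefore separates the two laws, and $\delta$ stays away from zero.

4. *Bounded $p/n$.* Increase $\theta$ so that $\zeta$ is a positive constant. Put $m=\lfloor p'/2\rfloor$. Let $\ell(Y)$ now be the squared Frobenius norm of the projection of $F$ onto the last $m$ eigenvectors of $S$.

By Proposition 3, the matrices $\Upsilon_h=n\theta(d_h^2I-D_\perp^2)^{-1}$ equal $I+O_P(p^{-1/2})$. Let $P$ be a projector on $\mathbb R^{p'}$ of rank $m$ or $m-k$, conditionally independent of $F$ given $Y$. Since $\|\Upsilon_h^{1/2}P\Upsilon_h^{1/2}-P\|_F=O_P(1)$, Proposition 4 gives

$$
\beta n\theta\|PR\|_F^2=\chi^2_{km}+\sum_{h\le k}\operatorname{tr}\{P(\Upsilon_h-I)\}+O_P(1), \tag{S.13}
$$

where the chi-squared variable is independent of $(Y,P)$.

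The span of the last $m$ eigenvectors of $Y'^\top Y'$ contains a subspace of dimension $m-k$ orthogonal to $V$. By conditional rotation invariance, $\ell(Y')$ is stochastically at least $\|PR\|_F^2$ for an independent uniform $P$ of rank $m-k$. For that $P$, each trace in (S.13) equals $(m/p')\operatorname{tr}(\Upsilon_h-I)+O_P(1)$.

For the true data, $P$ selects the last $m$ coordinates. Each trace then falls below $(m/p')\operatorname{tr}(\Upsilon_h-I)$ by

$$
\frac{1+o_P(1)}{p'n\theta}\sum_{k<i\le p-m<j\le p}(d_i^2-d_j^2)\ \ge\ c\,\frac{p\sqrt{np}}{n\theta}=c\,\zeta\sqrt p,
$$

with probability tending to one, for some $c>0$. The inequality holds because the empirical law of $(d_j^2-n)/\sqrt{np}$, $j>k$, has a nondegenerate limit. This limit is a rescaled Marchenko–Pastur law, or the semicircle law if $p/n\to0$ (Bai and Yin, 1988). A perturbation of fixed rank does not change it.

After centring at $km$ and dividing by $\sqrt p$, the two versions of (S.13) are tight. They can be coupled so that one exceeds the other by a positive constant with probability tending to one. Some threshold again separates their laws. ∎

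*Proof of Theorem 3.* Let $\mathsf K_\Pi$ be the conditional law of $Y$ given $T$ when $\vartheta\sim\Pi$. Then

$$
\mathbb E_\Pi\mathrm{TV}\{\Pi(\cdot\mid Y),\Pi(\cdot\mid T)\}=\mathbb E_\Pi\mathrm{TV}\{\mathcal L_\vartheta(Y\mid T),\mathsf K_\Pi(\cdot\mid T)\}. \tag{S.14}
$$

Both sides equal the distance between the joint law of $(\vartheta,Y)$ and the law obtained by redrawing $Y$ from $\mathsf K_\Pi$.

Suppose $\zeta\to0$. By convexity and the triangle inequality, (S.14) is at most twice the supremum in Proposition 5, which tends to zero.

If also $p/n\to\infty$, then $\epsilon\to0$. The map $d_h\mapsto\hat d_h$ is increasing where it is positive, so $(\hat Z,\hat\sigma^2)$ determines $T$ whenever $\hat Z$ has rank $k$. This event has probability tending to one. Two joint laws at distance $t$ have conditional laws at expected distance at most $2t$. Theorem 2 therefore gives the claim for $\hat\Pi$.

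Now suppose that $\zeta$ stays away from zero. Increase $\theta$ so that $\zeta$ is a positive constant, and use the uniform prior with $C=I_p$. If $p/n$ is bounded, Step 4 above, applied to $\mathsf K_\Pi$, bounds (S.14) away from zero.

If $p/n\to\infty$, then $\epsilon=\zeta(n/p+1/\theta)\to0$, and we are in the wide regime. Let $R_b$ be the first $n'$ rows of $R$, and consider

$$
\mathcal T=p'\operatorname{tr}\{(R^\top R)^{-1}R_b^\top R_b\}.
$$

When $F$ is drawn from $\Pi(\cdot\mid T)$, the matrix $R$ is invariant under left rotations. Hence $\mathcal T=\chi^2_{n'k}\{1+O_P(p^{-1/2})\}$.

The statistic $\mathcal T$ is unchanged when $R$ is multiplied on the right by an invertible matrix. When $F$ is drawn from $\Pi(\cdot\mid Y)$, Proposition 4 therefore gives

$$
\mathcal T=\{1+O_P(p^{-1/2})\}\sum_{h\le k<j\le n}(1+u_{jh})w_{jh}^2,\qquad u_{jh}=\frac{d_j^2}{d_h^2-d_j^2},
$$

where the $w_{jh}$ are independent standard normal variables. By (S.4), $\sqrt n\,u_{jh}=\{1+o_P(1)\}\zeta n/\alpha_h$. This is bounded, and bounded away from zero, in probability. So $(\mathcal T-n'k)/\sqrt n$ has different limits under the two laws, and (S.14) stays away from zero.

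Finally, let $\tilde\Pi$ be any approximation based on $T$. Since $\Pi(\cdot\mid T)$ is the conditional mean of $\Pi(\cdot\mid Y)$, convexity shows that (S.14) is at most $2\,\mathbb E_\Pi\mathrm{TV}\{\Pi(\cdot\mid Y),\tilde\Pi\}$. ∎

### Auxiliary results

**Proposition 2.** *Let $\xi_p\to\xi_\infty$ in total variation, where $\xi_\infty$ has a density on an open convex set $\mathcal U\subset\mathbb R^d$. Let $\phi_p$ be random maps independent of $\xi_p$. Suppose that $\phi_p(x)\to x+v$ in probability, in the $C^1$ norm on each compact subset of $\mathcal U$. Then $\phi_p(\xi_p)\to\xi_\infty+v$ in total variation.*

*Proof of Proposition 2.* By approximation in $L^1$, we may assume that $\xi_p$ and $\xi_\infty$ have a fixed continuous density $f$, supported inside a compact convex set $\mathcal K\subset\mathcal U$. Once $\|D\phi_p-I\|\le1/2$ on $\mathcal K$, the map $\phi_p$ is injective there. Given $\phi_p$, a change of variables shows that the distance is

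$$
\int_{\mathcal K}\big[f(x)-f\{\phi_p(x)-v\}\,|\det D\phi_p(x)|\big]_+\,dx .
$$

This is at most one and tends to zero in probability. ∎

**Proposition 3.** *In the narrow regime, $\|R\|_F^2=O_P\{p/(n\theta)\}$, and $d_j^2=n+O_P(\sqrt{np})$ uniformly for $k<j\le p$. If $\Theta=\theta I$, then $d_h^2=n(1+\theta)+O_P(\sqrt n\theta)$ for $h\le k$.*

*Proof of Proposition 3.* Let $S_2=B^\top B+N^\top N$. By interlacing, $d_{k+1}^2\le\|S_2\|=n+O_P(\sqrt{np})$. The population covariance dominates $I$, so the smallest eigenvalue of $S$ is at least that of a $W_p(n,I)$ matrix. This gives the claim on $d_j^2$. Note that $\sqrt{np}=\zeta n\theta/\sqrt p=o(n\theta)$.

Let $F_\perp$ complete $F$ to an orthogonal matrix. Multiplying $SF=FA^\top A+F_\perp B^\top A$ by $V_\perp^\top$ gives

$$
R=D_\perp^2R(A^\top A)^{-1}-V_\perp^\top F_\perp B^\top A(A^\top A)^{-1}.
$$

Since $\theta\ge1$, the first term has norm at most $\{1/2+o_P(1)\}\|R\|$. The second is $O_P\{\sqrt{p/(n\theta)}\}$. This bounds $R$.

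Let $\Theta=\theta I$, so that $A^\top A=n(1+\theta)I+O_P(\sqrt n\theta)$. Interlacing gives the lower bound on $d_h^2$. For the upper bound, use

$$
S\preceq\operatorname{diag}\Big(A^\top A+\frac2{n\theta}A^\top BB^\top A,\ \ S_2+\frac{n\theta}2I\Big),
$$

together with $\|A^\top B\|^2/(n\theta)=O_P(p)=O_P(\sqrt n\theta)$. ∎

The next result is a Gaussian approximation to a matrix Bingham law. An approximation of this form is used by Yun and Dudeja (2025) for private PCA. We prove the version needed here.

**Proposition 4.** *In either regime, use the uniform prior with $C=I_p$, and put $\beta=\theta/(1+\theta)$. Rotate $F$ on the right so that $V^\top F$ is symmetric positive definite. Let $\mathcal G_Y$ be the law of a $p'\times k$ matrix with independent centred Gaussian entries of variances*

$$
\{\beta(d_h^2-d_j^2)\}^{-1},\qquad h\le k<j\le p .
$$

*Then $\mathrm{TV}\{\mathcal L(R\mid Y),\mathcal G_Y\}\to0$ in probability.*

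*Proof of Proposition 4.* The last $p'$ rows of a uniform frame have density proportional to

$$
w(R)=\det(I-R^\top R)^{-1/2}\,1\{R^\top R\prec I\}
$$

(Eaton, 1989, Chapter 7). Under the uniform law the normalizing rotation is independent of these rows, so it does not change their density.

The likelihood is proportional to $\exp\{\beta\operatorname{tr}(F^\top SF)/2\}$. After normalization,

$$
\operatorname{tr}(F^\top SF)=\operatorname{tr}D^2-\operatorname{tr}(D^2R^\top R)+\operatorname{tr}(R^\top D_\perp^2R).
$$

Hence $\mathcal L(R\mid Y)$ has density proportional to $w$ with respect to $\mathcal G_Y$. It suffices to find a function $c_Y$ of $Y$ such that $w(R)/c_Y\to1$ in probability under both laws.

In the narrow regime, Proposition 3 shows that $\|R\|_F\to0$ under both laws. We take $c_Y=1$.

In the wide regime, put $c_h=1-p/d_h^2$ and $c_Y=\prod_hc_h^{-1/2}$. Proposition 1 gives the claim under the true law. By (S.4), each $c_h$ has exact order $c=n\theta/(p+n\theta)$ in probability. Under $\mathcal G_Y$, the mean of $R^\top R$ is diagonal, with entries

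$$
\frac{p'+O_P(p/\theta)}{\beta d_h^2}=1-c_h+o_P(c).
$$

Each entry has variance $O_P\{p/(p+n\theta)^2+1/(n\theta^2)\}$, which is $o_P(c^2)$ by (S.1). Thus $I-R^\top R=\operatorname{diag}(c_1,\dots,c_k)+o_P(c)$, as required. ∎

**Proposition 5.** *If $\zeta\to0$, there is a kernel $\mathsf K_0$ such that*

$$
\sup_{\vartheta\in\mathcal P}\mathbb E_\vartheta\mathrm{TV}\{\mathcal L_\vartheta(Y\mid T),\mathsf K_0(\cdot\mid T)\}\to0 .
$$

*Proof of Proposition 5.* Let $\mathsf K_0$ be the conditional law of $Y$ given $T$ when $\Lambda=0$. It does not depend on $\sigma$, because $T$ determines $\|Y\|_F$. Since $S$ is sufficient, we need only compare the conditional laws of $S$.

Take $\sigma=1$ and condition on $VD^2V^\top$. In this proof only, let $V_\perp$ be a fixed orthonormal basis of the complement of $V$, which does not change $\|R\|_F$. By the joint density of Wishart eigenvalues (Muirhead, 1982, Section 3.2), when $\Lambda=0$ the matrix $V_\perp^\top SV_\perp$ has the law of $G^\top G$, where $G\in\mathbb R^{n'\times p'}$ has density

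$$
\mu_0(G)\propto e^{-\|G\|_F^2/2}\prod_{h\le k}\det(d_h^2I-GG^\top)\,1\{\|G\|<d_k\}.
$$

For general $\Lambda$, this density is multiplied by $e^{f(G)}$ and renormalized, where

$$
f(G)=\tfrac12\operatorname{tr}(G\Xi G^\top),\qquad\Xi=R\,\Theta(I+\Theta)^{-1}R^\top\preceq RR^\top .
$$

Let $\mu_t\propto e^{tf}\mu_0$ for $0\le t\le1$, and suppose $\|R\|_F^2\le1/2$. Each determinant in $\mu_0$ is proportional to

$$
\det\begin{pmatrix}d_hI&G\\G^\top&d_hI\end{pmatrix},
$$

and is therefore log-concave in $G$ on the support. So $\mu_t$ is even, and the Hessian of $-\log\mu_t$ is at least $I/2$ on its convex support.

The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}_{\mu_t}(u)\le2\,\mathbb E_{\mu_t}\|\nabla u\|_F^2$ for smooth $u$. Applying it first to $f$ and then to linear functions,

$$
\operatorname{Var}_{\mu_t}(f)\le2\,\mathbb E_{\mu_t}\|G\Xi\|_F^2\le4n\|\Xi\|_F^2 .
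$$

Hence

$$
\mathrm{KL}(\mu_1\,\|\,\mu_0)=\int_0^1t\operatorname{Var}_{\mu_t}(f)\,dt\le2n\|R\|_F^4 .
$$

By the chain rule, further conditioning on $\hat\sigma^2$ does not increase the expected divergence. By Pinsker's and Jensen's inequalities, the expected total variation distance given $VD^2V^\top$ is at most $\sqrt n\|R\|_F^2$.

Since $\zeta\to0$, every subsequence has a further subsequence in the wide or the narrow regime. Propositions 1 and 3 then give $\sqrt n\|R\|_F^2=O_P(\zeta)$. In particular, $\|R\|_F^2\le1/2$ with probability tending to one, and the result follows by bounded convergence. ∎
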